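# The Effective Size of Private Synthetic Data under Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private generators can produce unlimited samples, but their output behaves like a small dataset. We determine this effective size, up to logarithmic factors, when accuracy is measured in total variation after Gaussian smoothing. For any $n$ records in a known ball of $\mathbb R^d$, an $(\epsilon,\delta)$-private algorithm outputs $k$ weighted records that are nearly as accurate as the best $k$ chosen without privacy, provided $k\ll n\epsilon/\sqrt d$. The radius enters only logarithmically. The algorithm takes exponential time. Conversely, when $k\gg n\epsilon/\sqrt d$ and $\delta\ll 1/n$, every private algorithm has error near one on some dataset that $k$ records describe almost perfectly. Finally, no method that releases a single mean embedding with Gaussian noise reaches this threshold, whatever its features and generator. At $\epsilon=1$, for large $d$ and some $k$ quasi-polynomial in $d$, all such methods fail even with $kd^{0.57}$ records.

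## 1 Introduction

A common recipe for differentially private (DP) data generation averages a feature map over the data, adds Gaussian noise, and fits a generator to the result. DP-MERF (Harder et al., 2021) uses random Fourier features, and DP-HP (Vinaroz et al., 2022) uses Hermite polynomial features. The noisy average can be reused during training at no further cost in privacy.

However, the generated data carry limited information. Vinaroz et al. observed that classifiers stop improving after a few thousand synthetic images, although the generator was fitted to 60,000. They called this number the *effective dataset size*. How large can it be? And can better features alone make it that large?

We study both questions through the following benchmark. Smooth the data with a Gaussian kernel of any chosen length scale. Without privacy, there is a best approximation of the smoothed data by $k$ smoothed records, in total variation. We say that a private method has effective size at least $k$ if it nearly matches this approximation on every dataset. Total variation suits the purpose because it controls every bounded downstream loss on the smoothed data.

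The exponential mechanism gives effective size about $n\epsilon/d$, since $k$ records have $kd$ parameters. We show that the answer is $n\epsilon/\sqrt d$, up to logarithmic factors.

- **It is attainable** for every dataset in a known ball, with no assumption of separation or cluster structure, by an exponential-time algorithm (Theorem 3.1).
- **It cannot be exceeded** by any private algorithm with $\delta\ll1/n$, whatever form its output takes (Theorem 5.1).
- **Privatizing once does not attain it.** For suitable large $n$ and $d$, every Gaussian-noise release of data-independent features loses a power of $d$ (Theorem 5.2).

Our method rests on one observation. The total variation distance between two Gaussian mixtures is determined, stably, by the short distances between their means. A good solution can therefore be selected through a sketch whose length depends only logarithmically on $d$. Recovering a solution from its sketch is a convex problem, and private convex optimization pays only the square root of the dimension.

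## 2 Background

Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $C$ denotes absolute constants.

### 2.1 Smoothed total variation

We rescale so that the length scale is one. Let $p_x$ be the density of $\mathcal N(x,I)$, and let $p_\nu=\int p_x\,d\nu(x)$ for a measure $\nu$. For a dataset $X=(x_1,\dots,x_n)$, write $p_X=\frac1n\sum_i p_{x_i}$. Up to normalization, $p_X$ is the Gaussian kernel mean embedding of $X$. We measure its error by $\mathrm{TV}(p,q)=\frac12\int|p-q|$.

A *$k$-point summary* is a probability measure on $\mathbb R^d$ with at most $k$ atoms. The benchmark is
$$\mathrm{opt}_k(X)=\inf\{\mathrm{TV}(p_Q,p_X): Q\text{ is a $k$-point summary}\}.$$
We use the standard facts
$$\mathrm{TV}(p_x,p_y)\le|x-y|,\qquad \int\sqrt{p_xp_y}=e^{-|x-y|^2/8}.\tag{1}$$

### 2.2 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one record. We assume $0<\epsilon\le1$ and $0<\delta\le1/2$. The parameters add under composition. We use three tools.

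- **Gaussian mechanism** (Dwork & Roth, 2014). For $\epsilon<1$, adding noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to each coordinate of a vector with sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.
- **Exponential mechanism** (McSherry & Talwar, 2007). Given $N$ candidates with scores of sensitivity $\Delta$, an $\epsilon$-DP algorithm selects one whose expected score exceeds the minimum by at most $2\Delta\log N/\epsilon$.
- **Noisy gradient descent** (Bassily et al., 2014). Suppose each record has a convex, $\Lambda$-Lipschitz loss on $\mathbb R^p$. Over a compact convex set of diameter $M$, an $(\epsilon,\delta)$-DP algorithm minimizes the average loss with expected excess $O(\Lambda M\sqrt p\,\log^2(n/\delta)/(n\epsilon))$.

### 2.3 One-shot embedding methods

A *one-shot embedding method* picks a measurable feature map $\psi:\mathbb R^d\to\mathbb R^N$ with $|\psi|\le1$. The number $N$ is arbitrary. The map may be random, but it is independent of the data. The method releases
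$$Y=\sum_{i=1}^n\psi(x_i)+\mathcal N(0,I_N)\tag{2}$$
and computes its output from $(\psi,Y)$ in any way.

This covers every $(1,0.1)$-DP release of a feature sum with additive Gaussian noise. Indeed, after whitening the noise the features have diameter below one, because a unit shift already requires $\delta>0.12$ at $\epsilon=1$ (Balle & Wang, 2018). Recentering then gives eq. 2. Several data-independent releases can be concatenated, so the definition includes DP-MERF and DP-HP with its redrawn coordinate subsets.

## 3 Our method: sketch and lift

For $B\ge1$ and $1\le k\le n$, put
$$L=\log\frac{4ndB}{\delta},\qquad \beta=L^2\Big(\frac{k\sqrt d}{n\epsilon}\Big)^{1/2}+L^2\Big(\frac{k}{n\epsilon}\Big)^{1/6}.$$

**Theorem 3.1.** *There is an $(\epsilon,\delta)$-DP algorithm that outputs a $k$-point summary $Q$ such that, for every dataset $X$ of $n$ records with norms at most $B$,*
$$\mathbb E\,\mathrm{TV}(p_Q,p_X)\le \mathrm{opt}_k(X)+C\beta .$$

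Thus excess error $\alpha$ is reached with $\tilde O\big(k\sqrt d/(\alpha^2\epsilon)+k/(\alpha^6\epsilon)\big)$ records. The theorem also compares private samples with non-private ones.

**Corollary 3.2.** *Let the records be i.i.d. from any distribution $P$ on the ball of radius $B$. Let $r_k$ be the expected total variation distance from $p_P$ of the ordinary kernel density estimate built from $k$ samples. Then $\mathbb E\,\mathrm{TV}(p_Q,p_P)\le3r_k+C\beta$.*

Both are proved in Appendix B. The theorem is trivial if $\beta>1$, so we assume $\beta\le1$ and set
$$H=32L,\qquad R=33L,\qquad \tau=\beta^2\ge1/n.$$

### 3.1 Short distances determine total variation

Let $U=U_1\sqcup U_2$ be a finite set with weights $\pi_u\ge0$ that sum to one on each part. For points $z=(z_u)_{u\in U}$ in a Euclidean space, define
$$T(z)=\mathrm{TV}\Big(\sum_{u\in U_1}\pi_up_{z_u},\ \sum_{u\in U_2}\pi_up_{z_u}\Big).$$

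**Lemma 3.3.** *Let $z,z'$ have squared distances $D_{uv},D'_{uv}$, and let $e_u\ge0$. Suppose each pair satisfies either $|D_{uv}-D'_{uv}|\le e_u+e_v$ or $\min(D_{uv},D'_{uv})\ge H$. Then*
$$|T(z)-T(z')|\le\beta+\frac1\beta\Big(\sum_u\pi_ue_u+8|U|e^{-H/8}\Big).$$

The lemma holds for all $\beta,H>0$ and is proved in Appendix A. The dimension does not appear, and the errors $e_u$ matter only through their weighted sum.

### 3.2 Locating the data

The first step uses a kernel mean embedding to find rough positions. Let $K(z,x)=\exp(-|z-x|^2/(8H))$, with feature map $\phi$. Let $\mathcal Z$ be a $1$-net of the ball of radius $B+\sqrt H$, with $\log|\mathcal Z|=O(dL)$.

We project $\sum_i\phi(x_i)$ onto the span of $\{\phi(z):z\in\mathcal Z\}$ and apply the Gaussian mechanism with sensitivity $2$ and budget $(\epsilon/3,\delta/2)$. This gives an estimate $F(z)$ of $\sum_iK(z,x_i)$ at each $z\in\mathcal Z$, with Gaussian error of standard deviation $\sigma=O(\sqrt L/\epsilon)$. Put
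$$h=\sigma\sqrt{2\log(2n|\mathcal Z|)},\qquad\text{so that}\quad 1\le h=O(L\sqrt d/\epsilon).$$

Among the points with $F(z)\ge2h$, we greedily select points at pairwise distance greater than $32L$, stopping if $n$ have been selected. These points and the origin are the *anchors*.

### 3.3 Selecting a sketch

Draw an $m\times d$ matrix $G$ with independent $\mathcal N(0,1/m)$ entries, where $m=\lceil C_0L^5/\tau^2\rceil$ for a large absolute constant $C_0$. Let $\mathcal Y$ be a maximal $\tau/(8R)$-separated subset of the ball of radius $2R$ in $\mathbb R^m$, with $0\in\mathcal Y$.

A *sketch* is a list $S=(c_a,\pi_a,y_a)_{a=1}^k$. Each $c_a$ is an anchor, each $y_a$ lies in $\mathcal Y$, and the $\pi_a$ are nonnegative multiples of $1/n$ that sum to one. The sketch describes atoms $c_a+v_a$ with $Gv_a\approx y_a$.

We allow each offset $v_a\in\mathbb R^d$ to have $k$ extra coordinates, and write $\bar v_a\in\mathbb R^{d+k}$ for the padded vector. A list $\bar V=(\bar v_a)$ is *feasible* for $S$ if, for all $a,b$,
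$$\begin{aligned}
&|\bar v_a|\le R,\qquad |\langle\bar v_a,\bar v_b\rangle-\langle y_a,y_b\rangle|\le\tau,\\
&|\langle v_a,c_b-c_a\rangle-\langle y_a,G(c_b-c_a)\rangle|\le\tau\quad\text{whenever }|c_b-c_a|\le3R .
\end{aligned}\tag{3}$$
Let $\mathcal S$ be the set of sketches that have a feasible list. It is nonempty, and it depends on the data only through the anchors.

A record $x$ measures how well the unpadded offsets $V=(v_a)$ agree with the sketch by the loss
$$\ell_S(V;x)=\max_{a:\,|x-c_a|\le2R}\big|\langle v_a,x-c_a\rangle-\mathrm{clip}\langle y_a,G(x-c_a)\rangle\big| .$$
Here clipping is to $[-2R^2,2R^2]$, and an empty maximum is zero. Write $\ell_S(V;X)$ for the average over the records.

Let $T_S(\bar V;X)$ be the total variation distance in $\mathbb R^{d+k}$ between $\sum_a\pi_ap_{c_a+\bar v_a}$ and $p_X$, where records and anchors are padded with zeros. We select $S\in\mathcal S$ by the exponential mechanism with budget $\epsilon/3$ and
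$$\mathrm{score}(S)=\min_{\bar V\text{ feasible}}\Big\{T_S(\bar V;X)+\frac4\beta\,\ell_S(V;X)\Big\}.\tag{4}$$
Replacing a record changes $T_S$ by at most $1/n$, and the loss of a feasible list lies in $[0,4R^2]$. So the score has sensitivity at most $17R^2/(\beta n)$.

### 3.4 Lifting the sketch

Let $\mathcal C_S\subset\mathbb R^{d\times k}$ be the set of $V$ that have a feasible padding. We minimize $\ell_S(V;X)$ over $\mathcal C_S$ by noisy gradient descent with budget $(\epsilon/3,\delta/2)$. If $\hat V$ is the result, the output is
$$Q=\sum_a\pi_a\delta_{c_a+\hat v_a}.$$

**Why the extra coordinates?** Prescribing the inner products among the offsets is a nonconvex constraint. After padding, their Gram matrix may be any $A\succeq V^\top V$. This condition is convex in $(V,A)$, and the constraints in eq. 3 are linear in $(V,A)$. Hence $\mathcal C_S$ is convex and compact. Discarding the extra coordinates at the end is harmless, because projection cannot increase total variation.

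## 4 Related Work

Earlier work falls into three groups. The first releases kernel means or moments (Hall et al., 2013; Balog et al., 2018; Harder et al., 2021; Vinaroz et al., 2022; Wagner et al., 2023; Ding et al., 2026). Its guarantees concern maximum mean discrepancy, smooth queries, or pointwise kernel sums. Our first step is the mechanism of Hall et al.

The second group studies query release. A square-root dependence on dimension appears in private multiplicative weights (Hardt & Rothblum, 2010) and in the projection mechanism (Nikolov et al., 2013). The former also pays for the logarithm of the number of queries, which is about $kd$ for the tests that compare $k$-point summaries. The latter controls Euclidean error. Fingerprinting gives matching lower bounds for such problems (Bun et al., 2014; Dwork et al., 2015), and Theorem 5.1 adapts that argument to Lipschitz statistics.

The third group learns Gaussian mixtures from their samples, either privately (Bun et al., 2019; Aden-Ali et al., 2021; Ashtiani et al., 2024) or with attention to running time (Diakonikolas & Kane, 2024; Gatmiry et al., 2024). That problem requires on the order of $kd$ samples even without privacy (Suresh et al., 2014). In our setting the curator holds the unsmoothed records, which makes a smaller count possible.

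The closest work is the private clustering algorithm of Ghazi et al. (2020). It solves a randomly projected problem and recovers the centers as noisy cluster means, at additive cost about $k\sqrt d/\epsilon$. Kasiviswanathan & Jin (2016) and Nikolov (2023) also project and then lift. Total variation differs from a clustering cost because it depends on the distances among the atoms and does not split into a sum over records. Lemma 3.3 and the padded lifting handle this. The proof of the lemma uses classical Gaussian interpolation (Kahane, 1985; Chatterjee, 2005).

## 5 Lower bounds

Here the output may be any probability distribution $\hat P$ on $\mathbb R^d$, and it is compared directly with $p_X$.

### 5.1 All private algorithms

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $n=ks$ for an integer $s\le c\min(\sqrt d/\epsilon,1/\delta)$. For every $(\epsilon,\delta)$-DP algorithm on $(\mathbb R^d)^n$, some dataset $X$ in the ball of radius $n/c$ has*
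$$\mathrm{opt}_k(X)\le\eta\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(\hat P,p_X)\ge1-\eta .$$

Together with Theorem 3.1, this places the effective size at $n\epsilon/\sqrt d$, up to powers of $L$, when $\delta\le c/n$ and $B\ge n/c$. Across this threshold the worst-case excess error moves from nearly zero to nearly one. The proof is in Appendices C and D.

### 5.2 One-shot embedding methods

**Theorem 5.2.** *Fix $\eta\in(0,1)$. For all sufficiently large $d$ there are $k$, $n=k\lceil d^{0.57}\rceil$ and $B$, with $\log(nB)=O(\log^4d)$, such that the following holds. For every one-shot embedding method, some dataset $X$ in the ball of radius $B$ has*
$$\mathrm{opt}_k(X)\le\eta\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(\hat P,p_X)\ge1-\eta .$$

On the same datasets, Theorem 3.1 with $\epsilon=1$ and $\delta=n^{-2}$ gives error at most $\eta+O(d^{-0.035}\log^8d)$.

The hard datasets place many atoms near a hidden low-dimensional subspace. Records scatter around each atom in directions that average out under smoothing. This scatter damps the high frequencies of any feature map, while the low frequencies span too few functions to describe all the atoms. The proof is in Appendix E.

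## 6 Summary and Discussion

In Gaussian-smoothed total variation, $n$ private records support a summary of about $n\epsilon/\sqrt d$ records at almost no loss. For small $\delta$ and a large enough domain, no larger size can be guaranteed. Improving the features of a single Gaussian release cannot reach this limit in general.

The results are statistical. The algorithm takes exponential time, and we report no experiments. We do not claim that the logarithmic factors, the exponents in $\beta$, or the exponent $0.57$ are optimal. It remains open whether an efficient algorithm attains the threshold when it may output a general sampler.

# Appendix

## A Stability of total variation

*Proof of Lemma 3.3.* Put $z_u(t)=(\sqrt{1-t}\,z_u,\sqrt t\,z'_u)$ for $t\in[0,1]$. The Gram matrix $A(t)$ and the squared distances $D(t)$ of these points are affine in $t$. For a standard normal vector $Z$, let
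$$\zeta_u=\langle Z,z_u(t)\rangle-\tfrac12A_{uu}(t),\qquad m_u=\pi_ue^{\zeta_u},\qquad f=\sum_{U_1}m_u,\qquad g=\sum_{U_2}m_u .$$
Then $\mathbb Em_u=\pi_u$, and $\frac12\mathbb E|f-g|$ equals $T(z)$ at $t=0$ and $T(z')$ at $t=1$.

We replace $\frac12|f-g|$ by
$$\Phi(f,g)=\tfrac12\sqrt{(f-g)^2+\beta^2(f+g)^2},$$
which raises the expectation by an amount in $[0,\beta]$. Direct differentiation gives
$$\nabla^2\Phi=\frac{2\beta^2}{(2\Phi)^3}\begin{pmatrix}g^2&-fg\\-fg&f^2\end{pmatrix}.$$
This matrix annihilates $(f,g)$. Its entries have absolute value at most $2/(\beta(f+g))$, since $2\Phi\ge\beta(f+g)$.

Let $h_{uv}$ be $m_um_v$ times the entry of $\nabla^2\Phi$ indexed by the parts containing $u$ and $v$. Then $h$ is symmetric and
$$\sum_vh_{uv}=0,\qquad |h_{uv}|\le\frac2\beta\,o_{uv},\quad\text{where } o_{uv}=\frac{m_um_v}{f+g}.$$

View $\Phi$ as a function of $\zeta$. Its derivatives grow at most exponentially, and $\partial_u\partial_v\Phi=h_{uv}+\mathbf 1\{u=v\}\partial_u\Phi$. Therefore
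$$\frac d{dt}\mathbb E\Phi\overset{(a)}{=}\frac12\sum_{u,v}\dot A_{uv}\mathbb E\partial_u\partial_v\Phi-\frac12\sum_u\dot A_{uu}\mathbb E\partial_u\Phi=\frac12\sum_{u,v}\dot A_{uv}\mathbb Eh_{uv}\overset{(b)}{=}-\frac14\sum_{u,v}\dot D_{uv}\mathbb Eh_{uv}.$$
Here (a) is Gaussian integration by parts. Step (b) uses $2A_{uv}=A_{uu}+A_{vv}-D_{uv}$ and the vanishing row sums. It follows that
$$|T(z)-T(z')|\le\beta+\frac1{2\beta}\sum_{u,v}\int_0^1|\dot D_{uv}|\,\mathbb Eo_{uv}\,dt .\tag{5}$$

Since $\sum_v\mathbb Eo_{uv}=\pi_u$, the pairs with $|\dot D_{uv}|\le e_u+e_v$ contribute at most $2\sum_u\pi_ue_u$ to the sum.

For each other pair, $D_{uv}(t)\ge H$ throughout. Also $o_{uv}\le\sqrt{m_um_v}$, so eq. 1 gives $\mathbb Eo_{uv}\le\sqrt{\pi_u\pi_v}\,e^{-D_{uv}(t)/8}$. The integral for this pair is thus at most $8\sqrt{\pi_u\pi_v}\,e^{-H/8}$. Finally, $\sum_{u,v}\sqrt{\pi_u\pi_v}\le2|U|$. Substituting into eq. 5 proves the lemma. ∎

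## B Accuracy of sketch and lift

Fix $X$ in the ball of radius $B$. Note that $e^{-H/8}\le(8n)^{-4}$ and $R^2\ge H$.

**Lemma B.1.** *With probability at least $1-1/n$, there is a $k$-point summary $Q^*$ whose atoms lie within $R$ of anchors, whose weights are multiples of $1/n$, and for which*
$$\mathrm{TV}(p_{Q^*},p_X)\le\mathrm{opt}_k(X)+8hk/n .$$

*Proof.* By a union bound, with probability at least $1-1/n$ all errors in $F$ are at most $h$. Assume this event.

If $F(z)\ge2h$, then $\sum_iK(z,x_i)\ge1$, so some record lies within $\sqrt{8H\log n}\le16L$ of $z$. Points more than $32L$ apart cannot share such a record. Hence the limit of $n$ points never prevents a selection, and every $z$ with $F(z)\ge2h$ is within $32L$ of an anchor.

Call a point $w$ *heavy* if at least $5h$ records lie within $\sqrt H$ of it. A net point $z$ within distance one of a heavy $w$ has $F(z)\ge5he^{-1/2}-h\ge2h$. So every heavy point is within $32L+1\le R$ of an anchor.

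Take a summary $Q_0=\sum_a\pi_a\delta_{w_a}$ with error at most $\mathrm{opt}_k(X)+1/n$. Let $Q_1$ be its restriction to the atoms that are not heavy. At most $5hk$ records lie within $\sqrt H$ of these atoms. For the other records we use eq. 1 and the inequality $\min(\sum_i s_i,\sum_a t_a)\le\sum_{i,a}\sqrt{s_it_a}$. This gives
$$\int\min(p_X,p_{Q_1})\le\frac{5hk}n+\sqrt{nk}\,e^{-H/8}\le\frac{5hk+1}n .$$

Now move the atoms of $Q_1$ to the origin. Since $1-\mathrm{TV}(p,q)=\int\min(p,q)$, the error rises by at most the last display. Rounding the weights costs at most $k/n$ more. The total excess is at most $(5hk+k+2)/n\le8hk/n$. ∎

**Lemma B.2.** *On the event of Lemma B.1, with probability at least $1-1/n$ over $G$, some $S\in\mathcal S$ has $\mathrm{score}(S)\le\mathrm{TV}(p_{Q^*},p_X)+4\beta$.*

*Proof.* Write the atoms of $Q^*$ as $c_a+v_a$, with $c_a$ an anchor and $|v_a|\le R$. These are chosen before $G$. Consider the vectors $v_a$, the vectors $x_i-c_a$ of norm at most $2R$, and the vectors $c_b-c_a$ of norm at most $3R$. There are at most $3n^2$ of them.

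For any two of them, possibly equal, the Johnson–Lindenstrauss bound gives
$$\Pr\big[|\langle Gu,Gu'\rangle-\langle u,u'\rangle|>\tau/2\big]\le4\exp\big(-m\tau^2/(CR^4)\big).$$
For large $C_0$, all these inner products are preserved to within $\tau/2$ with probability at least $1-1/n$. In that case $|Gv_a|\le2R$, and all the other images have norm at most $4R$.

Choose $y_a\in\mathcal Y$ within $\tau/(8R)$ of $Gv_a$. This changes each relevant inner product by at most another $\tau/2$. So $V$, padded with zeros, is feasible for the resulting sketch. Each record has loss at most $\tau$, because clipping can only move a value closer to $\langle v_a,x_i-c_a\rangle\in[-2R^2,2R^2]$. Substituting this list into eq. 4 finishes the proof. ∎

**Lemma B.3.** *If $\bar V$ and $\bar V'$ are feasible for the same sketch $S$, then*
$$T_S(\bar V';X)\le T_S(\bar V;X)+10\beta+\frac2\beta\big(\ell_S(V;X)+\ell_S(V';X)\big).$$

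*Proof.* We apply Lemma 3.3 to the $n$ records and the $k$ atoms. Distances between records are the same in both configurations.

The squared distance from record $i$ to atom $a$ is
$$|x_i-c_a|^2-2\langle v_a,x_i-c_a\rangle+|\bar v_a|^2 .$$
If $|x_i-c_a|>2R$, it is at least $R^2\ge H$ in both configurations. Otherwise it changes by at most $2\ell_S(V;x_i)+2\ell_S(V';x_i)+2\tau$.

The squared distance between atoms $a$ and $b$ is
$$|c_a-c_b|^2-2\langle v_a,c_b-c_a\rangle-2\langle v_b,c_a-c_b\rangle+|\bar v_a-\bar v_b|^2 .$$
If $|c_a-c_b|>3R$, it is at least $H$ in both configurations. Otherwise eq. 3 shows that it changes by at most $16\tau$.

We may therefore take $e_i=2\ell_S(V;x_i)+2\ell_S(V';x_i)$ for records and $e_a=8\tau$ for atoms. The claim follows because $8(n+k)e^{-H/8}\le\tau=\beta^2$. ∎

*Proof of Theorem 3.1.* The three budgets add up to $(\epsilon,\delta)$, which proves privacy.

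For accuracy, assume the events of Lemmas B.1 and B.2. Their failure adds at most $2/n\le2\beta$ to the expected error. Since $hk/n=O(\beta)$, the smallest score is at most $\mathrm{opt}_k(X)+O(\beta)$.

The number of sketches satisfies
$$\log|\mathcal S|\le2k\log(n+1)+km\log(1+32R^2/\tau)=O(kL^6/\beta^4).$$
The exponential mechanism therefore loses $O(kL^8/(\beta^5n\epsilon))$ in expectation. This is $O(\beta)$, because $\beta^6\ge L^{12}k/(n\epsilon)$.

Fix the selected $S$, and let $\bar V$ attain the minimum in eq. 4. The loss $\ell_S(\cdot\,;x)$ is convex and $2R$-Lipschitz on $\mathbb R^{kd}$, and $\mathcal C_S$ has diameter at most $2R\sqrt k$. Hence
$$\mathbb E\,\ell_S(\hat V;X)\le\ell_S(V;X)+O\Big(\frac{L^4k\sqrt d}{n\epsilon}\Big)=\ell_S(V;X)+O(\beta^2).$$
Apply Lemma B.3 to $\bar V$ and any feasible padding of $\hat V$, and then project to $\mathbb R^d$. We obtain
$$\mathbb E\,\mathrm{TV}(p_Q,p_X)\le T_S(\bar V;X)+\frac4\beta\ell_S(V;X)+O(\beta)=\mathrm{score}(S)+O(\beta).$$
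Averaging over $S$ completes the proof. ∎

*Proof of Corollary 3.2.* The density $p_X$ is the average of the estimates built from all $k$-subsets of $X$, so $r_n\le r_k$ by convexity. Using the first $k$ records as a summary gives $\mathbb E\,\mathrm{opt}_k(X)\le r_k+r_n$. Theorem 3.1 and the triangle inequality then bound the error by $r_k+2r_n+C\beta$. ∎

## C A planted model

Both lower bounds use one construction. Take sites $z_1,\dots,z_k\in\mathbb R^d$ and disjoint regions $E_1,\dots,E_k$, possibly random. Independently draw
$$\theta_a\sim\mathcal N(0,r^2I/d),\qquad \xi_{ai}\sim\mathcal N(0,\rho^2I/d),\qquad\text{where } r=(16/\eta)^2 .$$
The atoms are $w_a=z_a+\theta_a$, and the records are $x_{ai}=w_a+\xi_{ai}$ for $i\le s$. Let $\nu$ be uniform on the atoms.

Let $f_a(\hat P,\theta)$ be the total mass of the minimum of the two measures $k\hat P|_{E_a}$ and $\mathcal N(z_a+\theta,I)$. It lies in $[0,1]$, and it is $1$-Lipschitz in $\theta$ by eq. 1. With $Z$ standard normal and $\theta'_a$ an independent copy of $\theta_a$, define
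$$\kappa=\mathbb E\,\mathrm{TV}(p_X,p_\nu),\qquad\lambda=\frac1k\sum_a\Pr[w_a+Z\notin E_a],\qquad\Gamma=\frac1k\sum_a\mathbb E\big[f_a(\hat P,\theta_a)-f_a(\hat P,\theta'_a)\big].$$

**Lemma C.1.** *Suppose $\kappa,\lambda,\Gamma\le\eta/8$, and all records lie in a set $\mathcal X$ with probability at least $1-\eta/8$. Then some dataset $X\in\mathcal X^n$ has $\mathrm{opt}_k(X)\le\eta$ and $\mathbb E\,\mathrm{TV}(\hat P,p_X)\ge1-\eta$.*

*Proof.* Fix $\hat P$, the sites and the regions. Bounding the minimum by the geometric mean and using Cauchy–Schwarz,
$$\mathbb E_{\theta'}f_a(\hat P,\theta')\le\Big(k\hat P(E_a)\int\big(\mathbb E\sqrt{p_{\theta'}}\big)^2\Big)^{1/2}\overset{(a)}{=}\sqrt{k\hat P(E_a)}\Big(1+\frac{r^2}{2d}\Big)^{-d/4}\overset{(b)}{\le}\frac\eta8\sqrt{k\hat P(E_a)}.$$
Here (a) follows from eq. 1, and (b) from $(1+r^2/(2d))^d\ge r^2/2$. The regions are disjoint, so the average of $\sqrt{k\hat P(E_a)}$ over $a$ is at most one.

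Subadditivity of the minimum gives
$$1-\mathrm{TV}(\hat P,p_\nu)\le\frac1k\sum_a\Big(f_a(\hat P,\theta_a)+\int_{E_a^c}p_{w_a}\Big).$$
Hence $\mathbb E[1-\mathrm{TV}(\hat P,p_X)]\le\eta/8+\Gamma+\lambda+\kappa\le\eta/2$. Also $\mathbb E\,\mathrm{opt}_k(X)\le\kappa$. So the sum of nonnegative terms
$$\mathbb E[1-\mathrm{TV}(\hat P,p_X)\mid X]+\mathrm{opt}_k(X)+\mathbf 1\{X\notin\mathcal X^n\}$$
has mean at most $3\eta/4$. Some dataset makes it smaller than $\eta$. ∎

## D Lower bound for all private algorithms

**Lemma D.1.** *For an $(\epsilon,\delta)$-DP algorithm, $\Gamma\le\dfrac{2r^2s}{\rho}\Big(\dfrac\epsilon{\sqrt d}+\delta\Big)$.*

*Proof.* Fix one group, condition on the others, and drop the index $a$. For $t\in[0,\pi/2]$, put
$$\theta_t=\theta\cos t+\theta'\sin t,\qquad\dot\theta_t=-\theta\sin t+\theta'\cos t.$$
These two vectors are independent, each has the law of $\theta$, and $\theta=\theta_t\cos t-\dot\theta_t\sin t$.

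Let $\hat P_t$ be the output when the group consists of the records $z+\theta_t+\xi_i$. Let $\varphi(t)=\mathbb Ef(\hat P_t,\theta)$. We must bound $\varphi(0)-\varphi(\pi/2)$. For $t>0$,
$$\varphi'(t)\overset{(a)}{=}\frac d{\rho^2}\sum_i\mathbb E\big[f(\hat P_t,\theta)\langle\xi_i,\dot\theta_t\rangle\big]\overset{(b)}{=}-\frac{r^2\sin t}{\rho^2}\sum_i\mathbb E\langle\nabla f(\hat P_t,\theta),\xi_i\rangle .$$
Step (a) differentiates the Gaussian density of the records. Step (b) integrates by parts in $\dot\theta_t$, which is independent of $(\theta_t,\xi,\hat P_t)$. We set $\nabla f=0$ where it does not exist, so that $|\nabla f|\le1$.

Let $W=\langle\nabla f(\hat P_t,\theta),\xi_i\rangle$. Define $W'$ in the same way, but run the algorithm with record $i$ replaced by the origin. Conditionally on $(\theta,\theta',\xi)$, both lie in $[-|\xi_i|,|\xi_i|]$. Integrating the DP inequality over the tails of their positive and negative parts, and then averaging, gives
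$$\mathbb EW\le\mathbb EW'+(e^\epsilon-1)\mathbb E|W'|+2\delta\,\mathbb E|\xi_i| .$$
In $W'$ the vector $\xi_i$ is independent of the gradient, so $\mathbb EW'=0$ and $\mathbb E|W'|\le\rho/\sqrt d$. Thus $\mathbb EW\le2\rho(\epsilon/\sqrt d+\delta)$. Integrating over $t$ proves the lemma. ∎

*Proof of Theorem 5.1.* Take $\rho=\eta/8$, so that $\kappa\le\eta/8$ by eq. 1 and convexity. Put $z_a=a\Lambda e_1$, and let $E_a$ be the open slab of width $\Lambda$ centered at $z_a$ and normal to $e_1$. Chebyshev's inequality gives $\lambda\le4(r^2+1)/\Lambda^2$, which is at most $\eta/8$ for a suitable $\Lambda=\Lambda(\eta)$.

The largest norm of a record has mean at most $k\Lambda+n(r+\rho)$. So for small $c=c(\eta)$, all records lie in the ball of radius $n/c$ with probability at least $1-\eta/8$. Lemma D.1 gives $\Gamma\le4r^2c/\rho$, which is also at most $\eta/8$ for small $c$. Now apply Lemma C.1. ∎

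## E Lower bound for one-shot embedding methods

Here $d\to\infty$ with $\eta$ fixed, and all estimates are uniform over the method. Set
$$s=\lceil d^{0.57}\rceil,\quad\rho^2=1.95\log s,\quad D=\lceil\log^3d\rceil,\quad\Lambda=d^2,\quad k=\big\lfloor\Lambda^D(1.02\cdot2\pi e)^{-D/2}\big\rfloor .$$
Let $n=ks$, $T=nd^5$ and $B=T\sqrt d$. Then $\log(nB)=O(\log^4d)$.

Independently draw points $g_a$ uniform on $[0,\Lambda]^D\subset\mathbb R^D\subset\mathbb R^d$, a uniform orthogonal matrix $O$, and a shift $b$ uniform on $\mathcal X=[0,T)^d$. The sites are $z_a=b+Og_a$. The region $E_a$ consists of the points strictly closer to $z_a$ than to any other site.

We use twice that a ball of radius $\sqrt{uD}$ in $\mathbb R^D$ has volume at most $(2\pi eu)^{D/2}$.

**Lemma E.1.** *We have $\kappa,\lambda=o(1)$, and all records lie in $\mathcal X$ with probability $1-o(1)$.*

*Proof.* The bound on $\lambda$ is the random coding argument of Poltyrev (1994). The projection of $\theta_a+Z$ onto $O\mathbb R^D$ has squared norm at most $1.01D$ with probability $1-o(1)$. The expected number of other sites within $\sqrt{1.01D}$ of the projected point is at most $(1.01/1.02)^{D/2}=o(1)$.

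The bound on $\kappa$ is a soft covering argument (Han & Verdú, 1993). By convexity, $\kappa\le\mathbb E\,\mathrm{TV}(\frac1s\sum_ip_{\xi_i},p_0)$. The density $q=\mathbb Ep_\xi$ is that of $\mathcal N(0,(1+\rho^2/d)I)$, so $\mathrm{TV}(q,p_0)=O(\rho^2/\sqrt d)$ by Pinsker's inequality.

Let $\tilde p_\xi=p_\xi\mathbf 1\{p_\xi\le s^{0.99}p_0\}$. At the point $\xi+Z$, the log-ratio $\log(p_\xi/p_0)$ equals $\langle\xi,Z\rangle+|\xi|^2/2$. This has mean $0.975\log s$ and variance $O(\log s)$, so the truncation removes expected mass $o(1)$. For the truncated densities,
$$\mathbb E\int\Big|\frac1s\sum_i\tilde p_{\xi_i}-\mathbb E\tilde p_\xi\Big|\le\int\sqrt{s^{-0.01}p_0q}\le s^{-0.005}.$$
Hence $\kappa=o(1)$.

Finally, $\max|x_{ai}-b|$ is independent of $b$ and has mean at most $nd^3$ for large $d$. So some record leaves $\mathcal X$ with probability at most $2d\cdot nd^3/T=o(1)$. ∎

Next we show that low frequencies span few functions. Let $\|\cdot\|$ be the $L^2$ norm for functions of $(g,\vartheta)$, where $g$ is uniform on $[0,\Lambda]^D$ and, independently, $\vartheta\sim\mathcal N(0,r^2I/d)$.

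**Lemma E.2.** *For large $d$ there is a complex function space of dimension at most $k$, with orthogonal projection $\Pi$, such that every $\omega\in\mathbb R^d$ with $|\omega|^2\le0.13d$ satisfies*
$$\mathbb E_O\big\|(I-\Pi)e^{\mathrm i\langle\omega,O(g+\vartheta)\rangle}\big\|^2\le3/d .$$

*Proof.* Take the span of the products $e^{\mathrm i\langle\chi,g\rangle}P(\vartheta)$, where $\chi\in(2\pi/\Lambda)\mathbb Z^D$ has $|\chi|\le\sqrt{0.131D}+1$ and $P$ is a polynomial of degree at most $J=\lceil\log d\rceil$. The lattice cells centered at these $\chi$ lie in the ball of radius $\sqrt{0.132D}$. So the dimension is at most
$$\Big(\frac\Lambda{2\pi}\Big)^D(0.132\cdot2\pi e)^{D/2}(d+1)^J\le2k\,(0.132\cdot1.02\,e^2)^{D/2}(d+1)^J\le k .$$
The last step uses $0.132\cdot1.02\,e^2<0.995$ and $J\log(d+1)=o(D)$.

Let $\omega'=O^\top\omega$. By concentration on the sphere, its first $D$ coordinates have squared norm at most $0.131D$, except with probability $e^{-D/C}\le1/d$. Assume this bound. We approximate the two factors of $e^{\mathrm i\langle\omega',g\rangle}e^{\mathrm i\langle\omega',\vartheta\rangle}$ separately.

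On $[0,\Lambda]$, the squared Fourier coefficient of $e^{\mathrm i\omega'_jg_j}$ at frequency $\chi_j$ is at most $4/(\Lambda^2(\chi_j-\omega'_j)^2)$. The frequencies farther than $1/D$ from $\omega'_j$ thus carry mass $O(D/\Lambda)$. Removing them in all $D$ coordinates costs $O(D^2/\Lambda)\le1/d$, and all remaining $\chi$ belong to our space.

The variable $\langle\omega',\vartheta\rangle$ is normal with variance $u\le r^2$. The Hermite component of $e^{\mathrm i\langle\omega',\vartheta\rangle}$ of order $j$ has squared norm $e^{-u}u^j/j!$. The orders above $J$ carry mass at most $u^J/J!\le1/d$.

The squared error for a tensor product of two orthogonal projections is at most the sum of the two squared errors. Adding the exceptional event gives $3/d$. ∎

*Proof of Theorem 5.2.* In eq. 2, replace $\psi$ by the periodic extension $\psi^\circ$ of its restriction to $\mathcal X$, and leave the post-processing unchanged. The new method agrees with the old one on $\mathcal X^n$. By Lemmas C.1 and E.1, it suffices to show $\Gamma=o(1)$ for the new method.

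Expand $\psi^\circ(x)=\sum_\omega\hat\psi_\omega e^{\mathrm i\langle\omega,x\rangle}$, so that $\sum_\omega|\hat\psi_\omega|^2\le1$. The mean feature of a group centered at $w$ is
$$\bar\psi(w)=\mathbb E_\xi\psi^\circ(w+\xi)=\sum_\omega\hat\psi_\omega\,e^{-\rho^2|\omega|^2/(2d)}e^{\mathrm i\langle\omega,w\rangle}.$$
Applying $\Pi$ to each coordinate,
$$\begin{aligned}
\mathbb E_{b,O}\big\|(I-\Pi)\bar\psi(b+O(g+\vartheta))\big\|^2&\overset{(a)}{=}\sum_\omega|\hat\psi_\omega|^2e^{-\rho^2|\omega|^2/d}\,\mathbb E_O\big\|(I-\Pi)e^{\mathrm i\langle\omega,O(g+\vartheta)\rangle}\big\|^2\\
&\overset{(b)}{\le}\max\big(3/d,\ e^{-0.13\rho^2}\big)\le s^{-1/4}.
\end{aligned}$$
Step (a) is Parseval's identity in $b$. Step (b) uses Lemma E.2 when $|\omega|^2\le0.13d$, and the damping factor otherwise.

For fixed $(\psi,b,O)$, the projected function takes values in a complex subspace of dimension at most $k$. The real parts of its values lie in a real subspace $\mathcal W\subset\mathbb R^N$ of dimension at most $2k$. Let $\Pi_\perp$ be the projection onto $\mathcal W^\perp$. Since $O^\top\theta_a$ has the law of $\vartheta$ independently of $(\psi,b,O,g_a)$,
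$$\mathbb E|\Pi_\perp\bar\psi(w_a)|^2\le s^{-1/4}.$$

Condition on $\mathcal F=(\psi,b,O,g_1,\dots,g_k)$. The groups are then independent, and the records in a group are independent given its atom. Therefore
$$\mathbb E\operatorname{tr}\operatorname{Cov}\Big(\Pi_\perp\sum_{a,i}\psi^\circ(x_{ai})\,\Big|\,\mathcal F\Big)\le k(s^{7/4}+s).$$

A Gaussian channel with unit noise and input covariance $\Sigma$ carries information at most $\frac12\log\det(I+\Sigma)$, which is at most $\frac12\operatorname{tr}\Sigma$. We use the first bound on $\mathcal W$, where the input has norm at most $n$, and the second on $\mathcal W^\perp$. The noise in these two subspaces is independent, so
$$I(\theta_1,\dots,\theta_k;Y\mid\mathcal F)\le k\log(1+n^2)+ks^{7/4}=O(kd^{0.9975}).$$

For fixed $\hat P$ and $\mathcal F$, the function $\frac1k\sum_af_a(\hat P,\theta'_a)$ is $k^{-1/2}$-Lipschitz in the Gaussian vector $(\theta'_a)$. It is therefore sub-Gaussian with variance proxy $v=r^2/(kd)$. For such a function, the Donsker–Varadhan inequality bounds the difference between its means under the joint law and the product law by $\sqrt{2vI}$, where $I$ is the mutual information (Xu & Raginsky, 2017).

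Given $\mathcal F$, the output $\hat P$ is a post-processing of $Y$. Averaging over $\mathcal F$ with Jensen's inequality, we conclude that
$$\Gamma\le\sqrt{\frac{2r^2}{kd}\,I(\theta_1,\dots,\theta_k;Y\mid\mathcal F)}=o(1).$$
Since $\mathcal X$ lies in the ball of radius $B$, the theorem follows. ∎
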